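# The exact ratio of the greedy algorithm on random matrices with unequal row probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study set cover for a random $m\times n$ (0,1)-matrix with independent entries, where row $i$ has its own probability $p_i$ and $\ln m=o(n\min_i p_i)$. Suppose that the size of the minimum cover tends to infinity. We prove that, whatever the $p_i$ are, the greedy algorithm with ties broken by index is within a factor $\rho+o(1)$ of the minimum, with probability tending to 1. The constant $\rho$ is given by an explicit variational formula, and $2.74<\rho<2.78$. It cannot be improved. It is attained by $n\times n$ matrices in which all but $\ln^4 n$ rows have the same probability.

## 1. Introduction

A *cover* of an $m\times n$ (0,1)-matrix $A$ is a set of columns that has a 1 in every row. Let $C(A)$ be the size of a minimum cover. The greedy algorithm repeatedly takes a column that covers as many new rows as possible. Throughout this paper it breaks ties by taking the smallest index. Let $G(A)$ be the size of the cover it finds.

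Johnson [8] and Lovász [11] proved that $G(A)\le(1+\ln m)C(A)$. In the worst case the logarithm is unavoidable for the greedy algorithm [13] and, under a complexity assumption, for every polynomial time algorithm [7].

Random matrices behave much better. Matrices whose entries equal 1 independently with a constant probability $p$ were studied by Vercellis [15] and by Telelis and Zissimopoulos [14]. Kuzjurin [9] allowed $p$ to vary. He showed that $G(A)/C(A)\to1$ in probability if $p$ is bounded away from 1, $\ln m=o(np)$, and $\ln(mp)/\ln\ln n\to\infty$. Arpino, Dmitriev and Grometto [1] obtained an unspecified constant ratio without the last condition, for $m$ polynomial in $n$ and $n^{-\delta}\le p\le1/2$ with $\delta<1/2$. Models with prescribed degrees are treated in [4] and, for maximum coverage, in [3].

In the last section of [9], Kuzjurin proposed extending the analysis to unequal probabilities. He introduced the model in which the entries are independent and
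$$\mathbf P\{a_{ij}=1\}=p_i .$$
Let $\bar p$ be the mean of the $p_i$. Assuming that $\max_i p_i\to0$ and $\ln(m\bar p)/\ln\ln n\to\infty$, he proved the lower bound $C(A)\ge(1-o(1))\ln(m\bar p)/\bar p$. The ratio of the greedy algorithm in this model was not determined. We know of no earlier bound on it, for general $p_i$, that improves on the worst case.

Here we find how far the result on the greedy algorithm extends. Keep the condition $\ln m=o(np_i)$ for all rows, and suppose that $C(A)\to\infty$. Theorem 1 shows that the ratio is at most $\rho+o(1)$, where $\rho\in(2.74,\,2.78)$ is an absolute constant. Theorem 2 shows that $\rho$ is attained. The example is obtained from the $n\times n$ matrix with $p=1/\ln n$, whose ratio tends to 1, by changing the probabilities of at most $\ln^4n$ rows. Kuzjurin's lower bound on $C(A)$ remains asymptotically exact in this example.

The constant has the form $\rho=1+\tau+\frac12+1$, which can be explained informally as follows. The freedom to choose among many columns acts like the capacity of a bin, and an improbable row acts like an item. The greedy algorithm can spend $C(A)$ steps on rows that almost any columns would cover, and so waste this capacity. It then packs the improbable rows roughly in increasing order of size. Small items filling $1/6$ of each optimal bin cost it $\tau C(A)$ steps. Items just larger than $1/3$ cost $C(A)/2$ steps, and items just larger than $1/2$ cost $C(A)$ steps. The last two kinds of items, and the weights used to handle them, come from the analysis of bin packing by Baker and Coffman [2] and by Lee and Lee [10].

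Section 2 defines $\rho$, and Section 3 describes the greedy process. Sections 4 and 5 prove the two theorems. We write *whp* for "with probability tending to 1 as $n\to\infty$".

## 2. The constant $\rho$

For $w>0$ put $I_w(k)=k\ln(k/w)-k+w$. Let $\kappa(w)$ be the root $k>w$ of $I_w(k)=1$, and let $g(w)=w/\kappa(w)$. Set $\kappa(0)=g(0)=0$.

Put $c(x)=-\ln(1-e^{-x})$. For a Borel measure $\mu$ on $(0,\infty)$ define
$$\sigma(\mu)=\int c\,d\mu,\qquad W_\mu(s)=\int xe^{-sx}\,d\mu(x),\qquad T(\mu)=\int_1^\infty g(W_\mu(s))\,ds .$$
Our constant is
$$\rho=\frac52+\tau,\qquad \tau=\sup\Big\{T(\mu):\ \sigma(\mu)\le\frac16\Big\}.$$

**Lemma 1.** We have $0.24<\tau<0.28$. If $\sigma=\sigma(\mu)<\infty$, then
$$T(\mu)\le\tfrac43\sigma+0.0572 \tag{1}$$
and
$$T(\mu)\le\tau+\lambda\big(\sigma-\tfrac16\big),\qquad\text{where }\lambda=\begin{cases}6/5,&\sigma\le1/6,\\ 3/2,&\sigma>1/6.\end{cases} \tag{2}$$

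**Proof.** For $z>0$ put $u=1-e^{-z}$ and $\psi=z-u$. Substitution and differentiation give the parametrization
$$w=e^{-z}/\psi,\qquad \kappa(w)=1/\psi,\qquad g(w)=w\psi=e^{-z},\qquad y:=g'(w)=\psi^2/z .$$
Thus $\kappa$ and $g$ are continuous and increasing, and $g$ is concave. We also have
$$\ln(1/w)\le\psi+1+\ln\psi,\qquad y\ge\psi^2/(\psi+1). \tag{3}$$
Let $H(s)=\sum_{1\le k\le s}1/k$. Since $c(x)=\sum_{k\ge1}e^{-kx}/k$,
$$\sigma(\mu)=\int_1^\infty H(s)W_\mu(s)\,ds. \tag{4}$$

*Upper bound on $\tau$.* Suppose that $y\ge4/3$. Then $z>2.9$, $u>0.944$ and $\psi-y=u(1-u/z)>0.6$. Moreover,
$$wye^y=(1-u/z)e^{-2u+u^2/z}\le e^{-2u}.$$
Put $f(h)=e^{-h}/(h+0.6)$. We claim that for all $h\ge4/3$ and $w>0$,
$$g(w)\le hw+0.143f(h),\qquad wg'(w)\le hw+0.056f(h). \tag{5}$$
The maximum of $g(w)-hw$ is attained at $y=h$. There it equals $wyu/\psi\le ue^{-2u}f(h)\le0.143f(h)$.

For the second inequality we may assume that $d=y-h>0$. Then
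$$w(y-h)\le\frac{e^{-h}}{6.6}\cdot\frac{de^{-d}}{h+d}.$$
The last fraction is largest when $d(h+d)=h$, which forces $d\ge2/3$. It is therefore at most $1/(e(h+0.6))$, and (5) follows.

Let $\gamma_0$ be Euler's constant. We use the standard facts $H(k)>\gamma_0+\ln(k+\frac12)$ for integers $k\ge1$, and
$$E_1(a):=\int_a^\infty\frac{e^{-r}}r\,dr=-\gamma_0-\ln a+a-\frac{a^2}4+\frac{a^3}{18}-\cdots .$$
The function $s\mapsto f(\frac43(\gamma_0+\ln s))$ is convex on $[1,\infty)$. Hence, with $a=\gamma_0/3+0.15$,
$$\sum_{k\ge1}f\big(\tfrac43H(k)\big)\le\int_1^\infty f\big(\tfrac43(\gamma_0+\ln s)\big)\,ds=\tfrac34e^{-4\gamma_0/3}e^aE_1(a)<\tfrac34\cdot0.464\cdot1.141<0.4 .$$
Integrate (5) over $s\ge1$ with $w=W_\mu(s)$ and $h=\frac43H(s)$, and use (4). This gives (1), and therefore $\tau<0.28$. It also gives
$$\int_1^\infty W_\mu\, g'(W_\mu)\,ds\le\tfrac43\sigma+0.0224\le\tfrac32\sigma\qquad\text{if }\sigma\ge\tfrac16. \tag{6}$$

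*Lower bound on $\tau$.* Let $\mu$ be a single atom at $1/4$ with $\sigma(\mu)=1/6$. Then $w_1=W_\mu(1)=0.02150\ldots$ and $T(\mu)=4w_1\bar\psi$, where $\bar\psi$ is the mean of $\psi$ over $0<w<w_1$. By (3) and Jensen's inequality,
$$\bar\psi+\ln\bar\psi\ge\ln(1/w_1)>3.83 .$$
So $\bar\psi>2.8$ and $\tau>0.24$.

*Proof of (2) for $\sigma>1/6$.* Apply (6) to the measures $r\mu$ with $r_0\le r\le1$, where $r_0=1/(6\sigma)$. Integration in $r$ gives $T(\mu)-T(r_0\mu)\le\frac32\sigma(1-r_0)$. Since $T(r_0\mu)\le\tau$, this proves (2).

*Proof of (2) for $\sigma\le1/6$.* Let $d\nu=x^{-3/4}dx/\Gamma(1/4)$. Then $q(s):=W_\nu(s)=\frac14s^{-5/4}$ is a probability density on $[1,\infty)$, and $\sigma(\nu)=\zeta(5/4)<4.6$.

Let $\xi$ have density $q$, so that $\ln\xi$ is exponential with mean 4. Since $H(s)\ge\max\{1,\,0.3+\ln s\}$, we have
$$\mathbf E\ln H(\xi)\ge e^{0.075}E_1(1/4)>1.12 .$$
Let $\mu'\ne0$ satisfy $\sigma(\mu')\le1/6$. By (4) and Jensen's inequality,
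$$\mathbf E\ln\frac1{W_{\mu'}(\xi)}\ge\mathbf E\ln\frac{H(\xi)}{q(\xi)}+\ln6>1.12+5+\ln24>9.29 .$$
Now apply Jensen's inequality to both parts of (3), with $w=W_{\mu'}(\xi)$. The first gives $\mathbf E\psi>6.4$. The second then gives
$$\mathbf E\,g'(W_{\mu'}(\xi))>6.4^2/7.4>5.52>\tfrac65\sigma(\nu).$$
Take $\mu'=\mu+r\nu$, and integrate in $r$ from 0 until $\sigma(\mu')=1/6$. We obtain $\tau-T(\mu)\ge\frac65(\frac16-\sigma)$. ∎

## 3. The greedy process on a random matrix

From now on the entries of $A$ are independent and $\mathbf P\{a_{ij}=1\}=p_i>0$. We let the algorithm run for $n$ steps, always taking an unused column, even if that column covers nothing new.

At step $t$ it takes column $j_t$, covers a set $S_t$ of new rows, and leaves a set $U_t$ uncovered. The *gains* $k_t=|S_t|$ are nonincreasing. Let $\mathcal F_t$ be the $\sigma$-field generated by $j_1,\dots,j_t$, the set $U_t$, and all entries of the rows outside $U_t$.

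For a set $V$ of rows we write $p(V)=\sum_{i\in V}p_i$, and similarly for other quantities attached to rows. We denote by $X_V$ the number of 1's that a fresh independent column has in $V$. In expressions such as $\mathbf P\{X_V\ge k\}$, only this fresh column is random.

**Lemma 2.** (a) For every fixed set $R$ of rows,
$$\mathbf P\{R\subseteq U_t\}\le\prod_{i\in R}(1-p_i)^t .$$
Consequently, if $\sum_{i\in R}(1-p_i)^t\le b$ and $b\to\infty$, then whp $|R\cap U_t|\le(1+o(1))b$.

(b) If $V\subseteq U_{t-1}$ and $k$ are determined by $\mathcal F_{t-1}$, then
$$\mathbf P\{|S_t\cap V|\ge k\mid\mathcal F_{t-1}\}\le n\,\mathbf P\{X_V\ge k\}.$$

(c) Let $V$ be as in (b), with $p_i<1$ on $V$, and put $\theta_i=p_i/(1-p_i)$. Conditionally on $\mathcal F_{t-1}$ and $|S_t\cap V|$, for all $i,i'\in V$,
$$\theta_{i'}\,\mathbf P\{i\in S_t,\ i'\notin S_t\}=\theta_i\,\mathbf P\{i'\in S_t,\ i\notin S_t\}. \tag{7}$$

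Part (a) compares the algorithm with a fixed set of columns. A comparison of this kind, in expectation and for another model, appears in [3].

**Proof.** (a) Replace the rows of $R$ by zeros. If $R\subseteq U_t$, the first $t$ choices do not change, because the chosen columns keep their gains and no gain increases. In the new matrix these $t$ choices are independent of the original rows of $R$. Those rows must vanish on all the chosen columns, which gives the product bound.

As in [12], expanding the power gives $\mathbf E(1+\delta)^{|R\cap U_t|}\le e^{\delta b}$ for $\delta>0$. Markov's inequality then gives the usual Chernoff bound.

(b), (c) Fix $j_1,\dots,j_{t-1}$, the set $U=U_{t-1}$ and the rows outside $U$. The rows of $U$ have been uncovered at every step so far. Hence this history restricts them only through the column sums over $U$. The sum is zero in each used column. In every other column it is at most a number determined by the history.

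Given $\mathcal F_{t-1}$, the columns restricted to $U$ are therefore independent, and each is a fresh column conditioned on an upper bound for its sum. By Harris's inequality, this conditioning does not increase the probability of an increasing event. This proves (b).

The index $j_t$ is determined by the history and the column sums. So, given $\mathcal F_{t-1}$ and $|S_t\cap V|=h$, the probability that $S_t\cap V$ equals a given $h$-set $S$ is proportional to $\prod_{i\in S}\theta_i$. Exchanging $i$ and $i'$ gives (7). ∎

We now introduce an integer scale $l=l(n)$ with $l\to\infty$ and $l=o(n)$. Put
$$L=\ln(n/l),\qquad x_i=lp_i,\qquad \mu_M=\frac1{lL}\sum_{i\in M}\delta_{x_i}\quad(M\subseteq[m]).$$

Let $\mu$ be a finite measure on $[\alpha,\beta]\subset(0,\infty)$, and let $N(s)=\int e^{-sx}d\mu$. Define a function $\omega$ by $\omega(N(s))=W_\mu(s)$ for $s\ge0$ and $\omega(0)=0$, and let it be constant beyond $N(0)$. It is nondecreasing and $\beta$-Lipschitz. Since $N'=-W_\mu$,
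$$\int_0^{N(1)}\frac{dv}{\kappa(\omega(v))}=T(\mu). \tag{8}$$

The next lemma concerns rows with $p_i$ of order $1/l$. It says that the number of such rows still uncovered determines their total probability. The proof is in the spirit of the differential equation method [16].

**Lemma 3.** Let $M$ be a nonrandom set of rows whose $x_i$ lie in a fixed interval $[\alpha,\beta]\subset(0,\infty)$, and suppose that $\mu_M$ converges weakly to a finite measure $\mu$. Put $V_t=U_t\cap M$ and $v_t=|V_t|/(lL)$. Then, in probability,
$$\max_t\,(v_{t-1}-v_t)\to0,\qquad\max_t\big|p(V_t)/L-\omega(v_t)\big|\to0 .$$

**Proof.** Let $h_t=|S_t\cap M|$. Since $p(M)=O(L)$, for large $n$ we have
$$n\,\mathbf P\{X_M\ge\sqrt l\,L\}\le le^{L}e^{-\sqrt l\,L}\to0 .$$
This proves the first assertion.

Fix $\delta>0$. Stop the process before the first step $t$ for which $v_{t-1}<\delta$ or $h_t>\sqrt l\,L$. Consider a step before the stop, and condition on $\mathcal F_{t-1}$ and $h_t$. For $i\in V_{t-1}$ let $\pi_i$ be the probability that $i\in S_t$. Summing (7) over $i'\in V_{t-1}$ gives
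$$(1-o(1))\,\pi_i\,\theta(V_{t-1})=\theta_ih_t(1-\pi_i).$$
Hence, uniformly,
$$\pi_i=(1+o(1))x_i\Delta_t,\qquad\text{where }\Delta_t=\frac{h_t}{x(V_{t-1})}=O\Big(\frac{h_t}{lL}\Big)=o(1).$$
The sums $r_t=\Delta_1+\dots+\Delta_t$ are bounded by a constant.

For a fixed bounded function $\varphi$ put
$$Y_t=\sum_{i\in V_t}\varphi(x_i)e^{r_tx_i}.$$
The increment $Y_t-Y_{t-1}$ is $O(h_t)$. Its conditional mean is $o(h_t)$, because $(1-\pi_i)e^{x_i\Delta_t}=1+o(\Delta_t)$. Also $\sum h_t=O(lL)$ and $\sum h_t^2=o((lL)^2)$. Doob's inequality shows that whp $\max_t|Y_t-Y_0|=o(lL)$ up to the stop.

Apply this to $\varphi(x)=e^{-rx}$ and $\varphi(x)=xe^{-rx}$, with $r$ in an arbitrarily fine finite grid. At time $t$ use the grid point nearest to $r_t$. We obtain
$$v_t=N(r_t)+o(1),\qquad p(V_t)/L=W_\mu(r_t)+o(1),$$
which proves the second assertion up to the stop. Once $v_t<\delta$, both $p(V_t)/L$ and $\omega(v_t)$ lie in $[0,\beta\delta]$. As $\delta$ is arbitrary, the lemma follows. ∎

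**Lemma 4.** Whp, for all $1\le t\le5l$,
$$\mathbf P\{X_{U_{t-1}}>k_t\}\le L^2e^{-L}. \tag{9}$$
In the setting of Lemma 3, whp $k_t/L\ge\kappa(\omega(v_{t-1}))-o(1)$ uniformly for these $t$.

**Proof.** Fix a set $J$ of at most $5l$ columns, expose them, and let $U$ be the set of rows they miss. Let $k$ be the largest integer with $\mathbf P\{X_U\ge k\}>L^2e^{-L}$. The probability that no other column has at least $k$ ones in $U$ is at most
$$\exp\{-(n-5l)L^2e^{-L}\}\le e^{-lL^2/2}.$$
There are at most $(en/5l)^{5l}\le e^{5lL}$ sets $J$. This proves (9).

Now suppose that $V\subseteq M$ and $p(V)/L\to w>0$. Since $p_i\to0$ uniformly on $M$, we have $L^{-1}\ln\mathbf Ee^{zX_V}\to w(e^z-1)$ for every real $z$. The Gärtner–Ellis theorem [6] gives
$$\mathbf P\{X_V>kL\}=e^{-(I_w(k)+o(1))L}\qquad\text{for fixed }k>w .$$
For $k<\kappa(w)$ this exceeds $L^2e^{-L}$.

The numbers $p(V_{t-1})/L$ are bounded. Passing to subsequences, we see that (9) implies $k_t/L\ge\kappa(p(V_{t-1})/L)-o(1)$ uniformly, the case $w=0$ being trivial. It remains to apply Lemma 3. ∎

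## 4. Average case analysis: the upper bound

Let $p_{\min}=\min_ip_i$. Both $m$ and the $p_i$ may depend on $n$.

**Theorem 1.** Let $m\ge2$ and
$$\frac{\ln m}{np_{\min}}\to0\quad\text{as }n\to\infty. \tag{10}$$
Then for every fixed $\varepsilon>0$ and every sequence $b_n\to\infty$,
$$\mathbf P\big\{G(A)\le(\rho+\varepsilon)\max\{C(A),b_n\}\big\}\to1 .$$
In particular, if $C(A)\to\infty$ in probability, then whp $G(A)\le(\rho+\varepsilon)C(A)$.

Condition (10) ensures that a cover exists whp. We first prove the theorem at a single scale.

**Lemma 5.** Assume (10) and $m\ge2$. Let $l\to\infty$, $l=o(n)$ and $\liminf\mathbf P\{C(A)\le l\}>0$. Then whp $G(A)\le4l$. Moreover, for every fixed $\varepsilon>0$,
$$\mathbf P\{C(A)\le l,\ G(A)>(\rho+\varepsilon)l\}\to0 .$$

**Proof.** *Sizes of rows.* Put $c_i=-\ln(1-(1-p_i)^l)$, and call $a_i=c_i/L$ the *size* of row $i$. We have
$$\max\{(1-p_i)^l,\ \ln(1/x_i)\}\le c_i\le c(x_i). \tag{11}$$
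In particular, $p_i\ge e^{-a_iL}/l$. The first moment bound, as used in [9], gives
$$\mathbf P\{C(A)\le l\}\le\binom nl e^{-\sum c_i}\le e^{l(L+1)-\sum c_i}.$$
Therefore
$$\sum_ia_i\le(1+o(1))l. \tag{12}$$

When $x_i$ lies in a fixed compact subset of $(0,\infty)$, we have $c_i=c(x_i)+o(1)$. So the measures $\mu_{[m]}$ are bounded on compact sets. It suffices to prove the lemma along some subsequence of each subsequence. We may thus assume that $\mu_{[m]}$ converges vaguely to a measure $\mu$. By (12), $\sigma=\sigma(\mu)\le1$. All intervals below are chosen so that their endpoints are not atoms of $\mu$.

Fix $0<\varepsilon\le0.01$. Choose $[\alpha_0,\beta_0]\subset(0,\infty)$ with $\int_{[\alpha_0,\beta_0]}c\,d\mu\ge\sigma-\varepsilon$. Then choose $0<\gamma<1/4$ so small that
$$\frac{2\gamma c(\alpha_0)}{\alpha_0}\le\varepsilon,\qquad4\sum_{j\ge0}\exp\Big\{-\frac{\varepsilon\,0.99^{-j}}{4\gamma}\Big\}\le\varepsilon. \tag{13}$$

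We count the steps $t\le\min\{G(A),5l\}$. As in the classical analysis [5, 8, 11], each row of $S_t$ receives the *charge* $1/k_t$, so that the total charge equals the number of steps. Stage 1 consists of the first $t_1=\lceil(1+\varepsilon)l\rceil$ steps. A later step belongs to

- Stage 2 if $k_t>\gamma L$;
- Stage 3 if $100<k_t\le\gamma L$;
- Stage 4 if $k_t\le100$.

All the estimates that follow hold whp.

*Stage 2.* Choose $0<\alpha<1<\beta$ with $2/\ln(1/\alpha)+3e^{-\varepsilon\beta}\le\varepsilon\gamma$. By (11) and (12), at most $2lL/\ln(1/\alpha)$ rows have $x_i<\alpha$. Also
$$\sum_{x_i>\beta}(1-p_i)^{t_1}\le e^{-\varepsilon\beta}\sum_ic_i\le2e^{-\varepsilon\beta}lL .$$
By Lemma 2(a), at most $3e^{-\varepsilon\beta}lL$ rows with $x_i>\beta$ survive Stage 1. Each charge in Stage 2 is below $1/(\gamma L)$, so rows of these two kinds receive at most $\varepsilon l$ in this stage.

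Apply Lemmas 3 and 4 to $M=\{i:\alpha\le x_i\le\beta\}$, with $N$ and $\omega$ defined by the restriction of $\mu$ to $[\alpha,\beta]$. Lemma 2(a) gives $v_{t_1}\le N(1)+o(1)$. The rows of $M$ therefore receive in Stage 2 at most
$$l\sum_{t>t_1}\frac{v_{t-1}-v_t}{\max\{\gamma,\ \kappa(\omega(v_{t-1}))-o(1)\}}\le l\int_0^{N(1)}\frac{dv}{\kappa(\omega(v))}+o(l).$$
By (8) and the monotonicity of $g$, Stage 2 has at most $(T(\mu)+\varepsilon+o(1))l$ steps.

*The rows that remain.* Let $U$ be the set uncovered just before the first step of Stage 3 or 4, if there is such a step. The gain of that step is at most $\gamma L$. So (9) and Chebyshev's inequality give $p(U)\le2\gamma L$.

Thus $U$ contains at most $2\gamma lL/\alpha_0$ rows with $x_i\in[\alpha_0,\beta_0]$. By (11) and (13), their total size is at most $\varepsilon l$. All the rows with $x_i$ in this interval together have size at least $(\sigma-\varepsilon-o(1))l$. Hence (12) gives
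$$a(U)\le(1-\sigma+2\varepsilon+o(1))l. \tag{14}$$

We shall also use the following fact. If $k$ is an integer with $k_t\le k\le\gamma L$, then
$$\Big|\Big\{i\in U_{t-1}:\ a_i\le\frac{1-\varepsilon}{k+1}\Big\}\Big|\le(k+1)\big(1+2le^{-\varepsilon L/(2k+2)}\big). \tag{15}$$
Indeed, each of these rows has $p_i\ge p:=e^{-(1-\varepsilon)L/(k+1)}/l$. Form from them $k+1$ disjoint groups of $r$ rows, with $r$ as large as possible. A fresh column meets each group independently with probability at least $\frac12\min\{1,rp\}$. By (9),
$$\min\{1,rp\}\le2e^{-(1-\varepsilon/2)L/(k+1)}<1 ,$$
and (15) follows.

*Stage 3.* First consider the steps with $k_t>L/(100\ln l)$. Put $K_j=0.99^j\gamma L$, and let block $j$ consist of those steps for which $0.99K_j<k_t\le K_j$. There are $O(\ln\ln l)$ nonempty blocks.

Apply (15) at the first step of block $j$, with $k=\lfloor K_j\rfloor$. Note that $k+1\le1.01K_j$. The rows counted in (15) receive in this block at most
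$$2+4l\exp\{-\varepsilon\,0.99^{-j}/(4\gamma)\}.$$
By (13), these amounts sum to at most $(\varepsilon+o(1))l$. Every other row $i$ covered in the block has $a_i>0.99/(1.01K_j)$, so its charge is at most $1.04a_i$.

Next consider the steps with $100<k_t\le L/(100\ln l)$. If $t$ and $t+1$ are both such steps, choose $i\in S_{t+1}$ with $a_i\le a(S_{t+1})/100$. A fresh column contains $S_t\cup\{i\}$ with probability at least $l^{-k_t-1}e^{-L(a(S_t)+a_i)}$. So (9) gives
$$a(S_t)+a(S_{t+1})/100\ge0.98 .$$
Summing over $t$ shows that the number of these steps is at most 1 plus $1.04$ times the total size they cover.

Let $s_3$ be the total size of the rows covered in Stage 3. We have shown that this stage has at most $1.04s_3+(\varepsilon+o(1))l$ steps.

*Stage 4.* Let $s_4$ be the total size of the rows covered in this stage. For such a row $i$, let $k(i)\le100$ be the gain of the step that covers it. Call the row *regular* if $a_i>(1-\varepsilon)/(k(i)+1)$. By (15), only $o(l)$ rows of this stage are not regular.

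A regular row has charge at most $2.03a_i$. Adding the four stages and using (14) and (1), we get
$$\min\{G(A),5l\}\le\big(1+T(\mu)+2.03(1-\sigma)+8\varepsilon\big)l<4l .$$
This proves the first assertion. It also shows that all steps have been counted.

For the second assertion, call a row *big* if $a_i\ge1/200$. Regular rows are big. By (12) there are $O(l)$ big rows, and by (11) each has $p_i\le2e^{-a_iL}/l$. Call a column *overfull* if it contains a set of at most 100 big rows of total size greater than $1+\varepsilon$. The expected number of overfull columns is at most
$$n\sum_{k\le100}O(l)^k(2/l)^ke^{-(1+\varepsilon)L}=O(le^{-\varepsilon L})=o(l).$$

Suppose that $C(A)\le l$. Assign each regular row to a column of a minimum cover that contains it. By the greedy rule, each column receives at most 100 rows, and at most one of them has $k(i)=1$. The overfull columns thus account for a total charge $o(l)$. The rows assigned to any other column satisfy
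$$\sum\frac1{k(i)+1}\le\frac{1+\varepsilon}{1-\varepsilon}<\frac{31}{30}.$$
We claim that for these rows and for both $\lambda\in\{6/5,\,3/2\}$,
$$\sum\Big(\frac1{k(i)}-\frac\lambda{k(i)+1}\Big)\le\frac32-\frac{5\lambda}6. \tag{16}$$

For $\lambda=3/2$, a term is positive only if $k(i)=1$. It then equals $1/4$, which is the right side.

For $\lambda=6/5$ the right side is $1/2$. The terms for $k(i)=1,2,3,4$ are $\frac25,\frac1{10},\frac1{30},\frac1{100}$, and all later terms are nonpositive. There are three cases.

- If the value 1 does not occur, the sum is at most $\frac3{10}\cdot\frac{31}{30}<\frac12$.
- If 1 occurs and 2 does not, it is at most $\frac25+\frac2{15}\cdot\frac8{15}<\frac12$.
- If both occur, every other row has $k(i)\ge5$, and the sum is at most $\frac12$.

This proves (16). Summing over the cover shows that Stage 4 has at most
$$\Big(\frac32-\frac{5\lambda}6\Big)l+\frac{\lambda s_4}{1-\varepsilon}+o(l)$$
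steps.

*Conclusion.* Choose $\lambda$ as in (2). Add the four stages, and bound $s_3+s_4$ by (14). We obtain
$$\frac{G(A)}l\le\frac52+T(\mu)-\lambda\Big(\sigma-\frac16\Big)+O(\varepsilon)\le\rho+O(\varepsilon),$$
with an absolute implied constant. Since $\varepsilon$ is arbitrary, the lemma follows. ∎

**Proof of Theorem 1.** We may assume that $b_n$ is an integer and $b_n=o(n)$. Fix $0<\delta<1/2$. Let $l_0$ be the least integer $l\ge b_n$ with $\mathbf P\{C(A)\le l\}\ge\delta$. The first $\lceil\ln(2m)/p_{\min}\rceil$ columns form a cover with probability at least $1/2$. Hence $l_0=o(n)$ by (10).

Apply Lemma 5 to the scales $l_j=\lceil(1+\delta)^jl_0\rceil$, up to the first one that is at least $4l_0$. Their number is bounded. With probability at least $1-\delta-o(1)$, the number $C'=\max\{C(A),b_n\}$ lies in $[l_0,4l_0]$, and $G(A)\le(\rho+\delta)l_j$ for the least $l_j\ge C'$. This $l_j$ is at most $(1+\delta)C'+1$. As $\delta$ is arbitrary, the theorem follows. ∎

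## 5. Matrices that attain the bound

**Theorem 2.** For $m=n$ there are probabilities $p_i\in[n^{-2/3},\,1/\ln n]$, all but at most $\ln^4n$ of which equal $1/\ln n$, such that in probability
$$\frac{C(A)}{\ln^2n}\to1,\qquad\frac{G(A)}{\ln^2n}\to\rho .$$

These matrices satisfy (10). They also satisfy the hypotheses of Theorem 3 of [9], whose lower bound is here $(1-o(1))\ln^2n$.

**Proof of Theorem 2.** Fix a small $\varepsilon>0$. Choose a finitely supported measure $\mu\neq0$ with $\sigma=\sigma(\mu)<1/6$ and $T(\mu)>\tau-\varepsilon$. To obtain one, restrict a nearly optimal measure to a compact interval, scale it down slightly and discretize it. By Fatou's lemma, the loss in $T$ can be made arbitrarily small.

Fix $0<\eta<\varepsilon$ with $\sigma+5\eta<1/6$, and put
$$l=\lceil(1+\eta)\ln^2n\rceil,\qquad t_0=\lfloor(1-\eta)\ln^2n\rfloor,\qquad L=\ln(n/l).$$
The matrix has four kinds of rows.

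| Set | Number of rows | Probability |
|---|---|---|
| $M$ | $\lfloor\mu(\{x\})\,lL\rfloor$ for each atom $x$ of $\mu$ | $x/l$ |
| $R_3$ | $l$ | $n^{-1/3-\eta}$ |
| $R_2$ | $l$ | $n^{-1/2-\eta}$ |
| $D$ | the remaining $n-O(\ln^3n)$ | $p_0=1/\ln n$ |

We show that whp
$$t_0<C(A)\le l,\qquad G(A)\ge t_0+\big(\tau-2\varepsilon+\tfrac32\big)l-2. \tag{17}$$

*A cover of size $l$.* Take $l$ disjoint blocks of $\lfloor n/l\rfloor$ columns, and expose the rows of $R_2\cup R_3$. By the Chernoff bound, whp for every $j$ the $j$th block has at least $B=\lfloor n^{1/6-3\eta}\rfloor$ columns that contain both the $j$th row of $R_2$ and the $j$th row of $R_3$. Keep $B$ such columns in each block. Note that $B\ge e^{(\sigma+2\eta)L}$.

A *transversal* consists of one kept column from each block. Every transversal covers $R_2\cup R_3$. A transversal chosen without looking at the rows of $D$ covers them with probability at least $1-n(1-p_0)^l\ge1-n^{-\eta}$. So it suffices to find a transversal that covers $M$. We use the second moment method with a truncation.

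Let $P$ be the law of $l$ independent columns restricted to $M$. They cover $M$ with probability $\pi=e^{-(\sigma+o(1))lL}$. Let $Q$ be $P$ conditioned on this event. Under $Q$ the rows are independent and the columns are exchangeable. For $J\subseteq[l]$ put
$$\Lambda_J=\pi^{-1}P\{M\text{ is covered}\mid\text{the columns in }J\}.$$
This is the density of $Q$ with respect to $P$ on the columns in $J$. We claim that, with $Q$-probability tending to 1,
$$\ln\Lambda_J\le(\sigma+\eta)|J|L\quad\text{for all }J. \tag{18}$$

Let $r=|J|$. The case $r=0$ is trivial. For $r\ge(1-\eta)l$, the inequality follows from $\Lambda_J\le1/\pi$.

Suppose that $1\le r<(1-\eta)l$. The mean $d_r=\mathbf E_Q\ln\Lambda_J$ is a relative entropy and depends only on $r$. The difference $d_{r+1}-d_r$ is a constant minus the entropy, under $Q$, of one column given $r$ others. It is therefore nondecreasing in $r$. This gives Han's inequality
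$$d_r\le\frac rl\,d_l=(\sigma+o(1))rL .$$
Let $Z_x$ be the number of rows of $M$ with probability $x/l$ that are covered by $J$. Up to a nonrandom additive term,
$$\ln\Lambda_J=-\sum_xZ_x\ln\big(1-(1-x/l)^{l-r}\big).$$
The coefficients are bounded, and under $Q$ each $Z_x$ is binomial with mean $\Theta(rL)$. By the Chernoff bound, $\ln\Lambda_J>d_r+\eta rL/2$ has $Q$-probability $e^{-\Omega(rL)}$. There are at most $l^r$ sets $J$ of size $r$, and $\ln l=o(L)$. The union bound proves the claim.

Call a transversal *good* if it covers $M$ and satisfies (18). Each transversal is good with probability $(1-o(1))\pi$. Suppose that two transversals agree exactly in the blocks of $J$. Given the columns of the first, the second covers $M$ with probability $\pi\Lambda_J$. So both are good with probability at most $\pi^2e^{(\sigma+\eta)|J|L}$. The number $Z$ of good transversals therefore satisfies
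$$\frac{\mathbf EZ^2}{(\mathbf EZ)^2}\le(1+o(1))\sum_{r=0}^l\binom lrB^{-r}e^{(\sigma+\eta)rL}\le(1+o(1))(1+e^{-\eta L})^l\to1 .$$
Hence whp $Z>0$ and $C(A)\le l$.

*The first $t_0$ steps.* For a fixed set $J$ of at most $t_0$ columns, the number of rows of $D$ that it misses is binomial with mean $|D|(1-p_0)^{|J|}=\Omega(n^\eta)$. There are only $e^{O(\ln^3n)}$ such sets. By the Chernoff bound, whp all these numbers are within a factor $1\pm n^{-\eta/4}$ of their means.

In particular, $C(A)>t_0$. Also, writing $u_t=|U_t\cap D|$, whp
$$k_t\le(1+n^{-\eta/5})\,p_0\,u_{t-1}\qquad\text{for all }t\le t_0. \tag{19}$$

Condition on $\mathcal F_{t-1}$ and on a value of $k_t$ that satisfies (19). Let $i\in M\cap U_{t-1}$. Use (7) with $V=U_{t-1}$, and sum over $i'\in U_{t-1}\cap D$. This gives
$$\mathbf P\{i\in S_t\}\le\theta_i\,\frac{1-p_0}{p_0}\cdot\frac{k_t}{u_{t-1}-k_t}\le(1+o(1))\frac{x_i}l .$$
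By induction on the steps, the probability that $i\in U_{t_0}$ or (19) fails is at least $(1-(1+o(1))x_i/l)^{t_0}$.

We use the notation of Lemma 3 for the set $M$, and put $s_0=(1-\eta)/(1+\eta)$. We have shown that $\mathbf Ev_{t_0}\ge N(s_0)-o(1)$. On the other hand, $v_{t_0}$ is bounded, and whp $v_{t_0}\le N(s_0)+o(1)$ by Lemma 2(a). So $v_{t_0}\to N(s_0)$ in probability. In particular, whp $v_{t_0}>N(1)$.

*Covering $M$.* Fix $\delta>0$. Let $V\subseteq M$ be nonempty and put $w=p(V)/L$. Since $w$ is bounded, $I_w'(\kappa(w))=\ln(\kappa(w)/w)$ is at least some constant $z_0>0$. The Chernoff bound and the convexity of $I_w$ give
$$n\,\mathbf P\{X_V\ge(\kappa(w)+\delta)L\}\le ne^{-(1+z_0\delta)L}=le^{-z_0\delta L}=o(1/l).$$
By Lemma 2(b) and Lemma 3, whp
$$|S_t\cap M|\le\big(\kappa(\omega(v_{t-1}))+2\delta\big)L\qquad\text{for all }t\le4l .$$

Let $t^*$ be the step that covers the last row of $M$. If $t^*>4l$, the bound on $G(A)$ in (17) is immediate. Otherwise
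$$t^*-t_0\ge l\sum_{t_0<t\le t^*}\frac{v_{t-1}-v_t}{\kappa(\omega(v_{t-1}))+2\delta}\ge l\int_0^{N(1)}\frac{dv}{\kappa(\omega(v))+2\delta}-o(l),$$
because the mesh of this Riemann sum tends to zero by Lemma 3. By (8) and monotone convergence, a sufficiently small $\delta$ gives
$$t^*\ge t_0+(\tau-2\varepsilon)l .$$

*Covering $R_3$ and $R_2$.* Summing (7) over all steps shows that a row $i$ is covered strictly before a row $i'$ with probability at most $\theta_i/\theta_{i'}$. This ratio is $O(n^{-1/6})$ if $i\in R_3$ and $i'\in M$, and also if $i\in R_2$ and $i'\in R_3$. There are only $O(\ln^5n)$ such pairs. So whp no row of $R_3$ is covered before step $t^*$, and no row of $R_2$ is covered before the step that completes $R_3$.

The expected number of columns that contain three rows of $R_3$ or two rows of $R_2$ is at most $l^3n^{-3\eta}+l^2n^{-2\eta}=o(1)$. Thus whp $R_3$ needs at least $l/2$ steps, and $R_2$ needs $l$ steps. Consequently $G(A)\ge t^*+\frac32l-2$, which proves (17).

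Finally, let $\varepsilon$ tend to zero slowly enough that (17) still holds whp and at most $\ln^4n$ rows lie outside $D$. Then $C(A)/\ln^2n\to1$ in probability, and whp $G(A)\ge(\rho-o(1))\ln^2n$. Theorem 1 gives the matching upper bound. ∎
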